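\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\C}{\mathcal C}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Long Replay Buffers in Policy Optimization:\\ Global Convergence without State-Distribution Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy actors routinely replay states collected by much older policies without correcting the state distribution. Existing analyses of this estimator either assume a tabular policy or charge a bias proportional to the staleness $\eta B$, the learning rate times the buffer size. We show that this charge can disappear when the buffer is \emph{long enough}. If the actor's surrogate objective is strongly concave and the optimal policy is covered, then plain policy gradient with replay converges globally, up to the closure error of the policy class, as soon as $\eta B$ \emph{exceeds} a constant. The optimality gap contracts geometrically with each turnover of the buffer, down to a statistical error of order $1/B$. This gives the rate $\widetilde{\mathcal O}(1/K)$ after $K$ iterations with a buffer of size $K/\log K$. The result allows shared parameters, Markovian data, and gradient bias as large as the gradient. Its proof shows that a no-regret actor outperforms the policies in its own buffer. We also show that some structure is indispensable. On one fixed problem, with $\eta_k\propto k^{-r}$, $r\in(1/2,1)$, and $B_k=\lceil k^\beta\rceil$, the return converges almost surely, from every initialization, to its best value if $\beta<r$ and to its worst value if $\beta>r$.
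\end{abstract}

\section{Introduction}

Experience replay (ER) is part of most off-policy actor-critic methods \citep{ddpg,acer,sac}, and the size and age of the buffer strongly affect performance \citep{fedus}. These methods reweight or resample the action at a replayed state, but leave the distribution of states uncorrected. Zheng, Xie and Feng \citep{zxf} analyze this estimator on a Markovian data stream (see also \citep{vrer}). With learning rate $\eta_k=\eta_1k^{-r}$ and a buffer of $B$ iterations, their bound on the average squared gradient contains the staleness term $B/K^r$. The bound is at best of order $K^{-1/2}$, and it is informative only when $\eta_KB\to0$, that is, when the policy can barely move during the lifetime of a sample. Practical buffers span a large part of training. What does policy gradient do when $\eta_KB$ is large?

For policies with shared parameters, little is known. The convergence claim for Off-PAC was restricted to tables in an erratum \citep{degris}. Global convergence without state correction has since been proved for tabular policies \citep{laroche,zhang}, whose states are updated separately. With aliased states, an incorrect state distribution can lead to poor policies \citep{imani,liu,nota}. Li, Zhang and Jiang \citep{li} identify the general obstacle: the actor's regret at a state can be negative, so small regret under the data distribution does not transfer to other distributions, even with coverage. Their positive results use other updates, built on compatible function approximation. Long buffers have been handled with trajectory-wise importance weights of bounded variance, which remove the mismatch and yield stationary points \citep{rpg}. Bounds for PPO with sample reuse \citep{geppo,ppo} and for regression on stored advantages \citep{rda} retain penalties for policy drift across the buffer.

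This paper analyzes the uncorrected estimator in the long-buffer regime. We make no attempt to show that its bias is small. The estimator pairs the state distribution of an \emph{old} policy with the advantage of the \emph{current} one, and the same pairing appears in the performance difference lemma \citep{kl}. Hence the actor's regret on the buffer controls how its return compares with the returns of the buffered policies. A long buffer changes slowly enough for that regret to become small. New iterates are then better on average than the buffered ones, and they in turn refill the buffer.

The ingredients have precedents. Closure under policy improvement and concavity of the surrogate are conditions used for on-policy search \citep{br,sg}. Combining the performance difference lemma with online learning is due to Ross and Bagnell \citep{rb}, for a fixed sampling distribution. Measuring improvement against the mixture of buffered policies appears in advantage-weighted regression \citep{awr}. The new step is to show that feeding the iterates back into the buffer produces a contraction toward the optimum.

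Our contributions are as follows.
\begin{itemize}
\item \textbf{Global convergence for long buffers.} Theorem~\ref{thm:main} is a finite-time bound on the optimality gap in which the error floor has no staleness term. To our knowledge, it is the first convergence guarantee for this estimator with shared parameters and unbounded staleness.
\item \textbf{A buffer improvement inequality.} Proposition~\ref{prop:window} takes the place of a bias bound. It avoids the sign problem of \citep{li} by changing measure only in the greedy gaps of buffered policies, which are nonnegative.
\item \textbf{A transition from best to worst.} Theorem~\ref{thm:reverse} shows that under regularity conditions alone, crossing the threshold $B_k\approx k^r$ of \citep{zxf} can reverse learning with probability one.
\end{itemize}
Section~\ref{sec:problem} describes the setting. Section~\ref{sec:bias} treats sampling error and staleness, and Section~\ref{sec:conv} states the two theorems. All proofs are in the appendices.

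\section{Problem Description}\label{sec:problem}

\noindent\textbf{Notation}: $\norm{\cdot}$ is the Euclidean norm. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Markov Decision Process}

Consider a discounted MDP with general state and action spaces, kernel $P$, reward $R(s,a)$, initial law $\mu$ and discount $\gamma\in(0,1)$. Policies $\pi_\theta$ are indexed by a closed convex set $\Theta\subseteq\R^d$, and $P_\theta$ is the induced kernel on states. We allow a known regularizer $\omega(s,\theta)$, such as a multiple of the negative entropy of $\pi_\theta(\cdot|s)$. The choice $\omega=0$ is the setting of \citep{zxf}.

Let $V^\theta$ be the discounted value of $\pi_\theta$ for the payoff $R-\omega(\cdot,\theta)$. Put $Q^\theta=R+\gamma PV^\theta$ and $A^\theta(s,a)=Q^\theta(s,a)-\E_{a'\sim\pi_\theta(\cdot|s)}Q^\theta(s,a')$. The objective and the occupancy measure are
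\[
J(\theta)=(1-\gamma)\E_{s\sim\mu}V^\theta(s),\qquad d^\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\mu P_\theta^t .
\]
Data come from one continuing chain, which after each action follows $P$ with probability $\gamma$ and restarts from $\mu$ otherwise. For fixed $\theta$, its kernel $\widetilde P_\theta=(1-\gamma)\mu+\gamma P_\theta$ is uniformly ergodic. Thus $d^\theta$ is both the discounted occupancy and the stationary law, as in \citep{zxf}.

\subsection{Policy Gradient with Experience Replay}

At iteration $k$ the agent advances the chain by $n$ steps under $\pi_{\theta_k}$ and stores the pairs $(s^{(k,j)},a^{(k,j)})$. The buffer holds the iterations $\U_k=\{k-B_k+1,\dots,k\}$. A buffer of capacity $B$ has $B_k=\min(k,B)$. The likelihood ratio (LR) sample gradient for target $\theta$ and behavior $\theta'$ is
\[
Y(\theta,\theta';s,a)=\frac{\pi_\theta(a|s)}{\pi_{\theta'}(a|s)}A^\theta(s,a)\nabla\log\pi_\theta(a|s)-\nabla\omega(s,\theta).
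\]
The clipped (CLR) version truncates the ratio at $U_f>1$. Starting from a fixed $\theta_1$, the update is
\begin{equation}\label{eq:update}
\theta_{k+1}=\mathrm{Proj}_\Theta\big(\theta_k+\eta_k\widehat G_k\big),\qquad
\widehat G_k=\frac1{nB_k}\sum_{i\in\U_k}\sum_{j=1}^nY\big(\theta_k,\theta_i;s^{(i,j)},a^{(i,j)}\big),
\end{equation}
with $\eta_k=\eta_1k^{-r}$ and $r\in(0,1)$. Apart from the projection and the optional regularizer, this is the recursion analyzed in \citep{zxf}. As there, advantages are exact.

\subsection{Regularity and Structural Conditions}

The \emph{surrogate} evaluates one step of a candidate $\vt$ with the critic of $\theta$:
\[
q^\theta(s,\vt)=\E_{a\sim\pi_\vt(\cdot|s)}Q^\theta(s,a)-\omega(s,\vt)-V^\theta(s),\qquad
\ell_{\theta'}(\theta;\vt)=\E_{s\sim d^{\theta'}}\,q^\theta(s,\vt).
\]
When $s\sim d^{\theta'}$ and $a\sim\pi_{\theta'}(\cdot|s)$, the LR sample gradient has mean $G(\theta,\theta')=\nabla_\vt\ell_{\theta'}(\theta;\vt)|_{\vt=\theta}$. We write $\bar G_k(\theta)=B_k^{-1}\sum_{i\in\U_k}G(\theta,\theta_i)$.

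\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{a1} (Regularity) $R$ and $\omega$ are bounded. The gradients $\nabla\log\pi_\theta(a|s)$ and $\nabla\omega(s,\theta)$ are bounded and Lipschitz in $\theta$. Also $\norm Y\le M$, and $Y$ is Lipschitz in $(\theta,\theta')$. All bounds are uniform in $(s,a)$.
\item\label{a2} (Structure) $\Theta$ is compact, $\theta^*$ maximizes $J$ on $\Theta$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item (Concavity) Each $\ell_{\theta'}(\theta;\cdot)$ is $\lambda$-strongly concave on $\Theta$.
\item (Coverage) $d^{\theta^*}\le C\,d^\theta$ for all $\theta\in\Theta$.
\item (Closure error $\eps$) For every average $\bar q$ of finitely many surrogates $q^\theta$, there is $\theta^+\in\Theta$ with
\[
\E_{s\sim d^{\theta'}}\Big[\max_{\vt\in\Theta}\bar q(s,\vt)-\bar q(s,\theta^+)\Big]\le\eps\qquad\text{for all }\theta'\in\Theta .
\]
\end{enumerate}
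\end{enumerate}

For compact $\Theta$, the conditions on $Y$ follow from the rest of \ref{a1}. Since $d^\theta\ge(1-\gamma)\mu$, coverage holds with $C=\norm{d^{\theta^*}/\mu}_\infty/(1-\gamma)$ whenever this usual mismatch coefficient is finite. Condition (iii) always holds for some $\eps$. It is the inherent Bellman error of \citep{br}, taken for averaged critics.

Under \ref{a1}, $Q^\theta$ is bounded and Lipschitz in $\theta$, so there is $L\ge\lambda$ such that
\begin{equation}\label{eq:L}
\norm{\nabla_\vt\ell_{\theta'}(\theta;\vt)-\nabla_\vt\ell_{\theta'}(\tilde\theta;\tilde\vt)}\le L\big(\norm{\theta-\tilde\theta}+\norm{\vt-\tilde\vt}\big).
\end{equation}
We set
\[
\kappa=L/\lambda,\qquad\Gamma=2C+32\kappa^2,\qquad\Delta_k=J(\theta^*)-J(\theta_k),\qquad\Delta_{\max}=J(\theta^*)-\min_\Theta J.
\]
We impose no smallness condition on $\kappa$ or on the sensitivity of $d^\theta$ to $\theta$.

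\begin{remark}[Examples]
Let the action set be finite, and let $\pi_\theta(a|s)=\pi_0(a|s)+\phi(s,a)^\top\theta$ have bounded features and be bounded away from zero on $\Theta$. Let $\omega$ be $\tau>0$ times the negative entropy. Then, in every MDP, (i) holds with
\[
\lambda=(1-\gamma)\,\tau\,\lambda_{\min}\Big(\E_{s\sim\mu}\sum_a\phi(s,a)\phi(s,a)^\top\Big),
\]
provided this matrix is nonsingular. The integrand in (iii) is at most $\tau$ times the KL divergence of $\pi_{\theta^+}$ from the soft-greedy policy of the averaged critic, so $\eps$ is an approximation error. If the state set is finite and the class consists of all policies above a probability floor, then $\eps=0$, however strongly the features couple the states. Condition (i) also covers location families with a nondegenerate linear mean and $\omega=0$, when the smoothed action value is strongly concave in the mean.
\end{remark}

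\section{Variance-Bias Analysis for Long Buffers}\label{sec:bias}

We split $\widehat G_k$ into the mean field $\bar G_k(\theta_k)$ and a sampling error. Only the second part is treated as an error.

\subsection{Sampling Error Is Small Uniformly in the Target Policy}

The target $\theta_k$ depends on the samples being replayed. We therefore bound the error for all targets at once.

\begin{proposition}[Sampling Error]\label{prop:noise}
Suppose \ref{a1} holds. Let $Z(\theta,\theta';s,a)\in\R^d$ be bounded and Lipschitz in $(\theta,\theta')$, uniformly in $(s,a)$. Let $\bar Z(\theta,\theta')$ be its mean under $s\sim d^{\theta'}$, $a\sim\pi_{\theta'}(\cdot|s)$. With probability at least $1-\delta$, for all $1\le N\le k$ and all $\theta\in\Theta$ with $\norm{\theta-\theta_1}\le M\eta_1k$,
\[
\Big\lVert\frac1{nN}\sum_{i=k-N+1}^k\sum_{j=1}^n\big[Z(\theta,\theta_i;s^{(i,j)},a^{(i,j)})-\bar Z(\theta,\theta_i)\big]\Big\rVert
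\le c\sqrt{\frac{d\log(2nk/\delta)}{nN}}+\frac cN\sum_{i=k-N+1}^k\eta_i .
\]
Here $c$ depends only on $\gamma$, $\eta_1$, and the constants for $Z$ and in \ref{a1}.
\end{proposition}

Policy drift enters this bound only through the length of a single step. The distance between buffered policies plays no role.

\subsection{New Policies Outperform Their Buffer}

The field $\bar G_k(\theta_k)$ may be far from $\nabla J(\theta_k)$. Its link with $J$ is the following identity.

\begin{lemma}[Performance Difference, \citep{kl}]\label{lem:pdl}
For all $\theta,\theta'\in\Theta$, we have $\ell_{\theta'}(\theta;\theta)=0$ and $\ell_{\theta'}(\theta;\theta')=J(\theta')-J(\theta)$.
\end{lemma}

Fix a capacity $B$ and put $W=\lfloor B/(64\kappa^2)\rfloor$. For $m\ge B$, define
\[
\W_m=\{m+1,\dots,m+W\},\qquad\C_m=\{m+W-B,\dots,m\},\qquad\bar\Delta_j=\frac1B\sum_{i=j-B}^{j-1}\Delta_i .
\]
Thus $\bar\Delta_j$ is the mean gap of the buffer that produced $\theta_j$. The \emph{core} $\C_m$ consists of the iterations that stay in the buffer while the iterates of the \emph{window} $\W_m$ are computed.

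\begin{proposition}[Buffer Improvement]\label{prop:window}
Suppose \ref{a1} and \ref{a2} hold, and let $\eta\lambda B\ge2^{11}\kappa^2\Gamma$. Assume that for $m\le k<m+W$,
\begin{equation}\label{eq:cond}
\norm{\widehat G_k-\bar G_k(\theta_k)}\le\zeta,\qquad\eta\le\eta_k\le\frac\lambda{16L^2},\qquad\frac1{\eta_{k+1}}-\frac1{\eta_k}\le\frac\lambda4 .
\end{equation}
Then, with $\nu=4\eps+2\zeta^2/\lambda$,
\begin{equation}\label{eq:window}
\frac1W\sum_{j\in\W_m}(\bar\Delta_j-\Delta_j)\ \ge\ \frac1{\Gamma B}\sum_{i\in\C_m}\Delta_i-\frac{\Delta_m}{4\Gamma}-\nu .
\end{equation}
\end{proposition}

The left side is the amount by which the new iterates outperform the buffer. Up to the last two terms, it is at least a fixed fraction of the buffer's own gap. The statement is deterministic, and the buffered policies may lie anywhere in $\Theta$.

\section{Finite-Time Convergence Analysis}\label{sec:conv}

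Summing \eqref{eq:window} over sliding windows gives the main result. Let
\[
K_0=4\max\big\{(16\eta_1L^2/\lambda)^{1/r},\ (4/(\eta_1\lambda))^{1/(1-r)}\big\}.
\]

\begin{theorem}[Global Convergence]\label{thm:main}
Suppose \ref{a1} and \ref{a2} hold. Run \eqref{eq:update} with the LR estimator and a buffer of capacity $B$. If $K\ge K_0$ and
\[
\frac{2^{11}\kappa^2\Gamma}{\lambda\,\eta_{2K}}\le B\le\frac K{16},
\]
then for every $\theta_1\in\Theta$, with probability at least $1-\delta$,
\[
\frac2K\sum_{K/2<k\le K}\Delta_k\ \le\ 3\Delta_{\max}\exp\Big(-\frac K{40\Gamma B}\Big)+32\Gamma\eps+\frac{c\,\Gamma}\lambda\Big(\frac{d\log(4nK/\delta)}{nB}+K^{-2r}\Big).
\]
Here $c$ depends only on $\gamma$, $\eta_1$ and the constants in \ref{a1}.
\end{theorem}

The lower bound on $B$ has order $K^r$. The theorem therefore begins to apply at the scale where the staleness term of \citep{zxf} stops being small.

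\subsection{A Nearly Linear Buffer Gives a Fast Rate}

Substituting a nearly linear capacity into Theorem~\ref{thm:main} gives the following rate.

\begin{corollary}
Let $r\in[1/2,1)$ and $B=\lfloor K/(40\Gamma\log K)\rfloor$. Under \ref{a1} and \ref{a2}, for all large $K$, with probability at least $1-\delta$,
\[
\frac2K\sum_{K/2<k\le K}\Delta_k\le32\Gamma\eps+\mathcal O\Big(\frac{d\,\log K\,\log(K/\delta)}K\Big).
\]
\end{corollary}

\begin{remark}[Inexact critics]
Proposition~\ref{prop:window} allows any error of size $\zeta$. Advantage estimates with uniform error $\eps_Q\le1$ increase $\zeta$ by $\mathcal O(\eps_Q)$, and so add $\mathcal O(\Gamma\eps_Q^2/\lambda)$ to the bound.
\end{remark}

\subsection{Without Structure, Long Buffers Can Reverse Learning}

Assumption~\ref{a2} cannot simply be dropped. The next example satisfies the assumptions of \citep{zxf}, and its objective has no stationary points at all.

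\begin{theorem}[Reversal]\label{thm:reverse}
Fix $\alpha\in(0,1/4)$, $\gamma\in(0,1)$ and $U_f>1$, and write $\widetilde J=J/((1-\gamma)\gamma^3)$. There are an MDP and a policy class with $\Theta=\R^2$ and $\omega=0$ that satisfy \ref{a1} and have the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every policy of the MDP has $\widetilde J\in[-\alpha,1+\alpha]$. On the class, $\widetilde J$ has range $(\alpha,1-\alpha)$.
\item Let $r\in(1/2,1)$ and $B_k=\lceil k^\beta\rceil$. For every $\eta_1>0$, $n\ge1$ and $\theta_1\in\R^2$, and for both the LR and CLR estimators, almost surely
\[
\widetilde J(\theta_k)\longrightarrow\begin{cases}1-\alpha&\text{if }0\le\beta<r,\\ \alpha&\text{if }r<\beta\le1.\end{cases}
\]
\end{enumerate}
\end{theorem}

The counterexamples of \citep{imani,liu,nota} impose a wrong state distribution from outside. Here the learner generates all the data, each batch is sampled correctly for the policy that collected it, and only the buffer size differs between success and failure.

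\section{Discussion}

\textbf{(i) Staleness through $\eta B$.} When $\eta B$ is small, replay is a perturbation of gradient ascent. When it is large, the actor behaves as an online learner facing an almost fixed state distribution. Theorems~\ref{thm:main} and~\ref{thm:reverse} show that in this second regime the outcome depends on the structure of the policy class.

\textbf{(ii) Buffer sizing.} Under \ref{a2}, the cost of a large buffer is a slower transient. Progress takes place over $K/B$ turnovers, while the statistical floor is $d/(nB)$. Balancing the two suggests keeping a $1/\log K$ fraction of all experience.

\textbf{(iii) Scope.} The concavity condition excludes general softmax and neural parametrizations. Intermediate values of $\eta B$ are not covered, and the bound concerns an average of iterates. We do not claim that replay beats every on-policy method, since suitably tuned on-policy methods can also reach $1/K$ under comparable curvature. The result shows that uncorrected replay attains this rate, up to logarithms, while its staleness grows without bound.

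\appendix

\section{Proof Sketch for Theorem~\ref{thm:main}}

Over one window, the actor has small regret against the policy $\theta^+$ that is nearly greedy for the window's averaged critic. By Lemma~\ref{lem:pdl}, the regret of iterate $j$ on the data of iteration $i$ is
\[
\ell_{\theta_i}(\theta_j;\theta^+)=\big[\ell_{\theta_i}(\theta_j;\theta^+)-\ell_{\theta_i}(\theta_j;\theta_i)\big]+J(\theta_i)-J(\theta_j).
\]
Averaged over $j$, the bracket is, up to $\eps$, the greedy gap of $\theta_i$, which is nonnegative at every state. The new iterates thus beat the buffer by its greedy gap plus a curvature term. Together these two quantities dominate $\Delta_i/\Gamma$. Curvature also absorbs the effect of data that enter or leave during the window. Finally, the improvements telescope, because the iterates become the buffer.

\section{Proof of Preliminary Results}

\subsection{Proof of Lemma~\ref{lem:pdl}}

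The Bellman equation gives $q^\theta(s,\theta)=0$. Since $d^{\theta'}=(1-\gamma)\mu+\gamma d^{\theta'}P_{\theta'}$, the $d^{\theta'}$-mean of $\gamma P_{\theta'}V^\theta-V^\theta$ is $-J(\theta)$. The rest of $q^\theta(\cdot,\theta')$ is the expected payoff of $\pi_{\theta'}$, whose $d^{\theta'}$-mean is $J(\theta')$. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

We use the Poisson equation method \citep{bmp}. Fix $\theta$ and define
\[
z_{\theta'}(s)=\E_{a\sim\pi_{\theta'}(\cdot|s)}Z(\theta,\theta';s,a),\qquad u_{\theta'}=(I-\gamma P_{\theta'})^{-1}z_{\theta'} .
\]
Then $(1-\gamma)\E_\mu u_{\theta'}=\bar Z(\theta,\theta')$, and therefore $z_{\theta'}-\bar Z(\theta,\theta')=u_{\theta'}-\widetilde P_{\theta'}u_{\theta'}$. A bounded score makes $\pi_{\theta'}$ Lipschitz in total variation. By the resolvent identity, $u_{\theta'}$ is bounded and Lipschitz in $\theta'$ in the supremum norm.

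Let $(s,a)$ be a sample from iteration $i$, with successor state $s'$. Then
\[
Z(\theta,\theta_i;s,a)-\bar Z(\theta,\theta_i)=\big[Z(\theta,\theta_i;s,a)-z_{\theta_i}(s)+u_{\theta_i}(s')-\widetilde P_{\theta_i}u_{\theta_i}(s)\big]+\big[u_{\theta_i}(s)-u_{\theta_i}(s')\big].
\]
The second brackets telescope, except where $i$ changes. As $\norm{\theta_{i+1}-\theta_i}\le M\eta_i$, their sum over the $N$ iterations has norm at most $c+c\sum_i\eta_i$.

The first brackets are bounded martingale differences. A Euclidean martingale $S$ with $m$ increments of norm at most $b$ satisfies $\mathbb P(\norm{S_m}\ge t)\le2\exp(-t^2/(2mb^2))$ \citep[Theorem~3.5]{pinelis}. Apply this on a net of the stated set of $\theta$ with mesh $1/(nk)$ and at most $(1+2M\eta_1nk^2)^d$ points. Allow total failure probability $\delta/(2k^3)$ for each pair $(N,k)$. These probabilities sum to at most $\delta$. Lipschitz continuity in $\theta$ extends the bound from the net at a cost of $c/(nk)$. \qed

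\subsection{Regret over a Window}

From now on write $\ell_i=\ell_{\theta_i}$. The next lemma adapts the standard regret bound for strongly concave rewards \citep{hak}.

\begin{lemma}\label{lem:regret}
Under the hypotheses of Proposition~\ref{prop:window}, for any $\vt\in\Theta$ and $D_j=\norm{\theta_j-\vt}$,
\[
\frac1{WB}\sum_{j\in\W_m}\sum_{i=j-B}^{j-1}\ell_i(\theta_j;\vt)+\frac\lambda{8W}\sum_{j\in\W_m}D_j^2\le\frac{D_m^2}{2\eta W}+\frac{2\zeta^2}\lambda .
\]
\end{lemma}

\begin{proof}
Let $j\in\W_m$, $k=j-1$ and $t=\norm{\theta_j-\theta_k}$. The optimality condition for the projection gives
\[
2\eta_k\langle\widehat G_k,\vt-\theta_j\rangle\le D_k^2-D_j^2-t^2 .
\]
By \eqref{eq:L} and \eqref{eq:cond}, $\norm{\widehat G_k-\bar G_k(\theta_j)}\le2Lt+\zeta$. Moreover,
\[
2LtD_j-\frac{t^2}{2\eta_k}\le2\eta_kL^2D_j^2\le\frac\lambda8D_j^2,\qquad\zeta D_j\le\frac\lambda8D_j^2+\frac{2\zeta^2}\lambda .
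\]
Strong concavity and $\ell_i(\theta_j;\theta_j)=0$ give $\ell_i(\theta_j;\vt)\le\langle G(\theta_j,\theta_i),\vt-\theta_j\rangle-\frac\lambda2D_j^2$. Combining these bounds,
\[
\frac1B\sum_{i=j-B}^{j-1}\ell_i(\theta_j;\vt)+\frac\lambda4D_j^2\le\frac{D_{j-1}^2-D_j^2}{2\eta_{j-1}}+\frac{2\zeta^2}\lambda .
\]
By summation by parts and \eqref{eq:cond}, the first terms on the right sum over $j\in\W_m$ to at most $D_m^2/(2\eta)+\frac\lambda8\sum_{j\in\W_m}D_j^2$. Dividing by $W$ completes the proof.
\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Proposition~\ref{prop:window}}

Since $\eta\lambda\le1$, we have $B\ge64\kappa^2$, and so $W\ge B/(128\kappa^2)$. Hence
\begin{equation}\label{eq:W}
\frac WB\le\frac1{64\kappa^2},\qquad\frac4{\eta\lambda W}\le\frac1{4\Gamma}\le\frac1{128\kappa^2}.
\end{equation}
Let $\bar q=W^{-1}\sum_{j\in\W_m}q^{\theta_j}$, and take $\theta^+$ from \ref{a2}(iii). Define the greedy gap
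\[
g_{\theta'}(\vt)=\E_{s\sim d^{\theta'}}\Big[\max_{u\in\Theta}\bar q(s,u)-\bar q(s,\vt)\Big].
\]
Its integrand is nonnegative, and $g_{\theta'}(\theta^+)\le\eps$ for all $\theta'$. We abbreviate
\[
g_i=g_{\theta_i}(\theta_i),\qquad D_i=\norm{\theta_i-\theta^+},\qquad v=\frac1W\sum_{j\in\W_m}D_j^2,\qquad\varrho(\theta)=\frac1W\sum_{j\in\W_m}\norm{\theta-\theta_j}.
\]
Note that $\varrho(\theta^+)\le\sqrt v$ and $\varrho(\theta_i)\le D_i+\sqrt v$. Also
\[
\frac1W\sum_{j\in\W_m}\varrho(\theta_j)^2\le\frac1{W^2}\sum_{j,j'\in\W_m}\norm{\theta_j-\theta_{j'}}^2\le2v .
\]

We use two inequalities repeatedly. First, $g_{\theta'}$ is $\lambda$-strongly convex and is nonnegative at the midpoint of any $\vt,\vt'\in\Theta$. Therefore
\begin{equation}\label{eq:mid}
\frac\lambda4\norm{\vt-\vt'}^2\le g_{\theta'}(\vt)+g_{\theta'}(\vt'),\qquad\text{and in particular}\qquad\frac\lambda4D_i^2\le g_i+\eps\quad\text{for every }i .
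\end{equation}
Second, integrate \eqref{eq:L} with $\tilde\theta=\theta_j$ along the segment from $\vt'$ to $\vt$, and average over $j\in\W_m$. This gives
\begin{equation}\label{eq:swap}
\Big|\big[\ell_{\theta'}(\theta;\vt)-\ell_{\theta'}(\theta;\vt')\big]-\big[g_{\theta'}(\vt')-g_{\theta'}(\vt)\big]\Big|\le L\varrho(\theta)\norm{\vt-\vt'} .
\end{equation}

\medskip\noindent\textbf{Step 1: splitting the regret.}
Put $b_{ij}=\ell_i(\theta_j;\theta^+)-\ell_i(\theta_j;\theta_i)$. Lemma~\ref{lem:pdl} gives $\ell_i(\theta_j;\theta^+)=b_{ij}+\Delta_j-\Delta_i$. Let $I$ be the left side of \eqref{eq:window}. Lemma~\ref{lem:regret} with $\vt=\theta^+$ becomes
\begin{equation}\label{eq:s1}
\frac1{WB}\sum_{j\in\W_m}\sum_{i=j-B}^{j-1}b_{ij}+\frac\lambda8v\le I+\frac{D_m^2}{2\eta W}+\frac{2\zeta^2}\lambda .
\end{equation}

\medskip\noindent\textbf{Step 2: core and transient data.}
A core index $i$ occurs in \eqref{eq:s1} for every $j\in\W_m$, and
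\[
\frac1W\sum_{j\in\W_m}b_{ij}=g_i-g_{\theta_i}(\theta^+)\ge g_i-\eps .
\]
For each $j$ there are $W-1$ other indices $i$. For these, \eqref{eq:swap} and \eqref{eq:mid} give
\[
b_{ij}\ge g_i-\eps-L\varrho(\theta_j)D_i\ge\frac\lambda4D_i^2-2\eps-L\varrho(\theta_j)D_i\ge-2\eps-\kappa^2\lambda\varrho(\theta_j)^2 .
\]
Since $2\kappa^2\lambda vW/B\le\lambda v/32$ by \eqref{eq:W}, we obtain
\begin{equation}\label{eq:s2}
\frac1{WB}\sum_{j\in\W_m}\sum_{i=j-B}^{j-1}b_{ij}\ge\frac1B\sum_{i\in\C_m}g_i-2\eps-\frac\lambda{32}v .
\end{equation}

\medskip\noindent\textbf{Step 3: the initial distance.}
By Lemma~\ref{lem:pdl}, \eqref{eq:swap} and \eqref{eq:mid},
\begin{align*}
\Delta_m\ge J(\theta^+)-J(\theta_m)&=\ell_m(\theta^+;\theta^+)-\ell_m(\theta^+;\theta_m)\\
&\ge\frac\lambda4D_m^2-2\eps-L\sqrt v\,D_m\ \ge\ \frac\lambda8D_m^2-2\eps-2\kappa^2\lambda v .
\end{align*}
With \eqref{eq:W}, this yields
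\[
\frac{D_m^2}{2\eta W}\le\frac4{\eta\lambda W}\big(\Delta_m+2\eps+2\kappa^2\lambda v\big)\le\frac{\Delta_m}{4\Gamma}+\eps+\frac\lambda{64}v .
\]
Inserting this bound and \eqref{eq:s2} into \eqref{eq:s1} gives
\begin{equation}\label{eq:s3}
\frac1B\sum_{i\in\C_m}g_i+\frac\lambda{16}v\le I+\frac{\Delta_m}{4\Gamma}+3\eps+\frac{2\zeta^2}\lambda .
\end{equation}

\medskip\noindent\textbf{Step 4: from greedy gaps to optimality gaps.}
By Lemma~\ref{lem:pdl} and \eqref{eq:swap},
\[
\Delta_i=\ell_{\theta^*}(\theta_i;\theta^*)-\ell_{\theta^*}(\theta_i;\theta_i)\le g_{\theta^*}(\theta_i)-g_{\theta^*}(\theta^*)+L\varrho(\theta_i)\norm{\theta^*-\theta_i}.
\]
By Young's inequality and \eqref{eq:mid}, the last term is at most $g_{\theta^*}(\theta_i)+g_{\theta^*}(\theta^*)+\kappa^2\lambda\varrho(\theta_i)^2$. Coverage gives $g_{\theta^*}(\theta_i)\le Cg_i$, because the integrand is nonnegative. Finally, $\lambda\varrho(\theta_i)^2\le8(g_i+\eps)+2\lambda v$ by \eqref{eq:mid}. Hence
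\[
\Delta_i\le2Cg_i+8\kappa^2(g_i+\eps)+2\kappa^2\lambda v\le\Gamma\Big(g_i+\frac\lambda{16}v+\eps\Big).
\]
Sum over $i\in\C_m$, divide by $\Gamma B$, and use $|\C_m|\le B$ and \eqref{eq:s3}. This proves \eqref{eq:window}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The recursion is defined for all $k$, so the analysis may use iterates after $K$. For $K/4\le k\le2K$ the buffer is full and $\U_k\subset[K/8,2K]$. By Proposition~\ref{prop:noise} with $Z=Y$, with probability at least $1-\delta$ the first condition in \eqref{eq:cond} holds for all these $k$ with
\[
\zeta=c\sqrt{\frac{d\log(4nK/\delta)}{nB}}+cK^{-r}.
\]
The other two conditions hold with $\eta=\eta_{2K}$, because $K\ge K_0$. On this event, \eqref{eq:window} holds for every $m\in[K/4,K]$.

\medskip\noindent\textbf{Telescoping.}
Define
\[
E_j=\sum_{t=1}^B\frac{B-t+1}B\,\Delta_{j-t},\qquad F_m=\frac1W\sum_{j\in\W_m}E_j .
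\]
Then $E_j-E_{j+1}=\bar\Delta_j-\Delta_j$, so the left side of \eqref{eq:window} equals $F_m-F_{m+1}$. For an integer $a\in[K/4,K]$, summing over $m=a,\dots,K$ gives
\[
F_{K+1}+\frac1{\Gamma B}\sum_{m=a}^K\sum_{i\in\C_m}\Delta_i\le F_a+\frac1{4\Gamma}\sum_{i=a}^K\Delta_i+K\nu .
\]
On the left, each $\Delta_i$ with $a\le i\le K$ has coefficient at least $1/(2\Gamma)$. Indeed, if $K-i\ge B/2$, then $i$ belongs to at least $B/2$ of the cores. Otherwise its coefficient in $F_{K+1}$ is at least $(B-W-(K-i))/B\ge1/4$. Since all gaps are nonnegative,
\begin{equation}\label{eq:tail}
\sum_{i=a}^K\Delta_i\le4\Gamma(F_a+K\nu)\le4\Gamma\Big(\sum_{i=a-B}^{a+B-1}\Delta_i+K\nu\Big).
\end{equation}

\medskip\noindent\textbf{Contraction.}
Let $S_t=\sum_{i=K+1-2tB}^K\Delta_i$, $t_0=\lceil K/(4B)\rceil$ and $t_1=\lfloor3K/(8B)\rfloor$. Then $t_1-t_0\ge K/(8B)-2\ge0$. For $t_0\le t<t_1$, apply \eqref{eq:tail} with $a=K+1-(2t+1)B$ to get $S_t\le4\Gamma(S_{t+1}-S_t+K\nu)$. Equivalently,
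\[
S_t\le\frac{4\Gamma}{4\Gamma+1}\,(S_{t+1}+K\nu).
\]
The factor is at most $e^{-1/(5\Gamma)}$, and $S_{t_1}\le K\Delta_{\max}$. Iterating,
\[
\sum_{K/2<k\le K}\Delta_k\le S_{t_0}\le K\Delta_{\max}\exp\Big(\frac2{5\Gamma}-\frac K{40\Gamma B}\Big)+4\Gamma K\nu .
\]
Multiply by $2/K$, use $\Gamma\ge32$, and substitute $\nu=4\eps+2\zeta^2/\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:reverse}}

\noindent\textbf{Construction.}
Write $\theta=(\psi,\chi)$ and $x=\psi+\chi$. With $\langle x\rangle=\sqrt{9+x^2}$, define
\[
\sigma(x)=\frac{c_0}{\langle x\rangle\log^2\langle x\rangle},\qquad p(x)=\alpha+\int_{-\infty}^x\sigma,\qquad w(x)=\frac{\sigma(x)+(1+e^{-x})^{-1}}{1+\sigma(0)},
\]
where $c_0$ makes $p(+\infty)=1-\alpha$. The first two derivatives of $\sigma$ and $w$ are bounded by constant multiples of $\sigma$ and $w$, respectively. We have $w<1$ and $\sigma\le cw$ on $\R$. Also $w\ge w_0>0$ on $[0,\infty)$, and $w/\sigma$ is bounded on every half-line $(-\infty,X]$.

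Fix $\rho\in(0,1/2]$ with $((1+\rho)/(1-\rho))^2\le U_f$, and a frequency $\Omega$ to be chosen below. Let $\mathcal Q=\{0,\pi/2,\pi,3\pi/2\}$. The agent makes four decisions and then enters an absorbing state with one action. Until then, the state is the list of earlier actions. The policy $\pi_\theta$ acts as follows.
\begin{enumerate}
\item It draws $a=\psi+\xi$, where $\xi$ is standard logistic.
\item It draws $u\in\{\pm1\}$ with mean $\rho\tanh(\psi-a)$ and, independently, $b\in\mathcal Q$ with probability $(1+\rho\cos(b-\Omega\chi))/4$.
\item It draws $b'\in\mathcal Q$ with probability $(1+\rho w(x)\cos(b'-\Omega\chi))/4$.
\item It draws $z\in\{0,1\}$ with mean $p(x)$.
\end{enumerate}
The only reward is $z+\alpha u\sin(b'-b)$, paid at the fourth decision.

For any angle $\varphi$ we have $\E\sin(\varphi-b)=\frac\rho2\sin(\varphi-\Omega\chi)$, and likewise for $b'$ with $\rho w$ in place of $\rho$. So the expected reward is $p(x)$, whatever the first action. Hence $\widetilde J=p(x)$, which proves (i). The advantages at the four decisions are
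\[
0,\qquad\gamma^2\alpha u\tfrac{\rho w}2\sin(\Omega\chi-b),\qquad\gamma\alpha u\big[\sin(b'-b)-\tfrac{\rho w}2\sin(\Omega\chi-b)\big],\qquad z-p .
\]
All scores are bounded and Lipschitz. The only unbounded likelihood ratio multiplies the zero advantage. The second advantage and the last two scores remain bounded and Lipschitz after division by $w$. Therefore \ref{a1} holds, and Proposition~\ref{prop:noise} applies to $Z=Y/w(x)$ for both estimators.

\medskip\noindent\textbf{The mean field.}
Let $c_\gamma=(1-\gamma)\gamma^3$ and $h(y)=\E\tanh(y-\xi)$. The function $h$ is odd, increasing and $1$-Lipschitz, and $h(y)\ge c_h\min(y,1)$ for $y\ge0$, with $c_h>0$. Under behavior $\theta'=(\psi',\chi')$, the mean of $Y$ is
\begin{equation}\label{eq:field}
c_\gamma\big[\iota\,\sigma(x)\,(1,1)-\Lambda\,w(x)\,h(\psi-\psi')\,(0,1)\big],\qquad\Lambda=\alpha\rho^3\Omega/4 .
\end{equation}
Here $\iota\in[\alpha,1]$, with $\iota=1$ for LR and whenever $\theta=\theta'$.

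To verify this, note that decision $t$ has mass $(1-\gamma)\gamma^{t-1}$ under $d^{\theta'}$. The second decision is never clipped. Differentiating the law of $u$ contributes nothing, because $\E\sin(\Omega\chi-b)=0$. Differentiating the law of $b$ gives the second term of \eqref{eq:field}. The third decision contributes nothing, because under $\pi_{\theta'}$ the sign $u$ is independent of $(b,b')$ and has mean $\rho h(0)=0$. The fourth decision gives the first term. For CLR, with $p=p(x)$ and $\tilde p=p(\psi'+\chi')$,
\[
\iota=(1-p)\min\Big(1,\frac{U_f\tilde p}p\Big)+p\min\Big(1,\frac{U_f(1-\tilde p)}{1-p}\Big),
\]
and at least one of the two minima equals $1$.

Choose $\Omega$ so large that
\begin{equation}\label{eq:Omega}
\Lambda w_0c_h\alpha c_\gamma>48\qquad\text{and}\qquad\Lambda h(1)\,w\ge10\,\sigma\ \text{ on }\R .
\end{equation}
Since $\delta$ is arbitrary, the bound of Proposition~\ref{prop:noise} holds almost surely with a random constant. We fix such a sample path, and allow the constants below to depend on it.

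\medskip\noindent\textbf{Short buffers ($\beta<r$).}
Consider the block of $N=\lceil k^{(\beta+r)/2}\rceil$ iterations starting at $k$. Then $N\to\infty$, $B_{k+N}=o(N)$, $B_{k+N}/B_k\to1$ and $N\eta_k\to0$. All target and behavior parameters used in the block lie within $o(1)$ of $\theta_k$. In particular, $\eta_lw(x_l)=(1+o(1))\eta_kw(x_k)$ throughout the block.

Summed over the block, each batch receives total replay weight $1+o(1)$, except for $o(N)$ batches near the ends, whose weights are bounded. Proposition~\ref{prop:noise} at $\theta=\theta_k$ and \eqref{eq:field} give
\[
x_{k+N}-x_k=N\eta_k\big[2c_\gamma\sigma(x_k)+o(w(x_k))\big].
\]
Fix $X$. For large $k$, if $x_k\le X$ then this increment is at least $c_\gamma N\eta_k\sigma(x_k)$. Cut time into consecutive blocks. The quantities $N\eta_k$ have infinite sum, and the movement within a block tends to zero. So $x_k$ eventually exceeds $X$ and thereafter stays above $X-1$. Hence $x_k\to+\infty$.

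\medskip\noindent\textbf{Long buffers ($\beta>r$).}
Put $\zeta_k=k^{-\beta/2}\sqrt{\log(2k)}$ and $\bar h_k=B_k^{-1}\sum_{i\in\U_k}h(\psi_k-\psi_i)$. The mean of $\eta_i$ over $\U_k$ is $\mathcal O(k^{-r})=\mathcal O(\zeta_k)$. By Proposition~\ref{prop:noise} and \eqref{eq:field}, for some $\iota_k\in[\alpha,1]$,
\begin{align*}
y_k:=\psi_{k+1}-\psi_k&=c_\gamma\eta_k\big[\iota_k\sigma(x_k)+\mathcal O(w(x_k)\zeta_k)\big],\\
x_{k+1}-x_k&=c_\gamma\eta_k\big[2\iota_k\sigma(x_k)-\Lambda w(x_k)\bar h_k+\mathcal O(w(x_k)\zeta_k)\big].
\end{align*}

\emph{Step 1: the noise is negligible.}
We have $y_l\ge-c\eta_l\zeta_l$ and $h(y)\ge\min(y,0)$. Since $k-B_k$ is nondecreasing, for $l\in\U_k$ at most $B_l$ indices $i\in\U_k$ satisfy $i\le l$. Therefore
\[
\bar h_k\ge-\frac c{B_k}\sum_{l\in\U_k}B_l\eta_l\zeta_l\ge-c\,k^{\beta/2-r}\sqrt{\log(2k)} .
\]
As $\beta>r>1/2$, we can choose $\upsilon$ with
\[
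\max\{(1-r)/2,\ 1+\beta/2-2r,\ 1-r-\beta/2\}<\upsilon<\beta/2 .
\]
Whenever $x_k\ge k^\upsilon$, we have $\sigma(x_k)\le ck^{-\upsilon}$, and hence $x_{k+1}-x_k\le o(k^{\upsilon-1})$. It follows that $x_k\le k^\upsilon+c$ for all $k$. Consequently $w(x_k)/\sigma(x_k)\le ck^\upsilon\log^2(2k)$, and both $w(x_k)\zeta_k$ and $w(x_k)/B_k$ are $o(\sigma(x_k))$. So from some time $k_0$ on,
\begin{equation}\label{eq:y}
\tfrac\alpha2\,c_\gamma\eta_k\sigma(x_k)\le y_k\le2c_\gamma\eta_k\sigma(x_k).
\end{equation}
In particular, $\psi_k$ is increasing after $k_0$.

Fix $T$, and let $j\le k$ satisfy $\sum_{l=j}^{k-1}\eta_l\le T$. Then $k-j\le T/\eta_k=o(B_k)$. For large $k$, at least half of $\U_k$ lies in $[k_0,j]$, so $\bar h_k\ge\frac12h(\psi_k-\psi_j)-k_0/B_k$. Thus, for all large $k$ and all such $j$,
\begin{equation}\label{eq:x}
x_{k+1}-x_k\le c_\gamma\eta_k\Big[3\sigma(x_k)-\frac\Lambda2w(x_k)h(\psi_k-\psi_j)\Big].
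\end{equation}

\emph{Step 2: $x_k$ is bounded above.}
Take the smallest $j$ with $\sum_{l=j}^{k-1}\eta_l\le1$. For large $k$ this sum is at least $1/2$, and $|x_l-x_k|\le2M$ for $j\le l\le k$. Now $\sigma(x+t)/\sigma(x)\to1$ as $x\to\infty$, uniformly in $|t|\le2M$. By \eqref{eq:y}, there is $X>0$ such that $x_k\ge X$ implies $\sigma(x_k)\le1$ and $\psi_k-\psi_j\ge\alpha c_\gamma\sigma(x_k)/8$. In that case \eqref{eq:x} and \eqref{eq:Omega} give $x_{k+1}<x_k$. The increments are bounded, so $\sup_kx_k<\infty$.

\emph{Step 3: $x_k\to-\infty$.}
Suppose that $x^*=\limsup_kx_k$ is finite. By Step 2, $w(x_l)\le c\sigma(x_l)$ for all $l$. So \eqref{eq:y} gives $|x_{l+1}-x_l|\le c_1y_l$ for $l\ge k_0$ and some constant $c_1$. Put $H=6/\alpha+3$, and let $k\to\infty$ along times with $x_k\to x^*$.

Go backward from $k$. While $l\ge k_0$ and $\psi_k-\psi_l\le H$, we have $|x_l-x_k|\le c_1H$, and hence $y_l\ge c\eta_l$. Since $\sum_l\eta_l=\infty$, for large $k$ there is a last index $j<k$ with $\psi_k-\psi_j\ge H$. It satisfies $\sum_{l=j}^{k-1}\eta_l\le T$ for some $T$ independent of $k$, and so $j\to\infty$.

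Apply \eqref{eq:x} at each time $l\in[j,k)$. By \eqref{eq:y}, we always have $x_{l+1}-x_l\le(6/\alpha)y_l$. Once $\psi_l-\psi_j\ge1$, the second condition in \eqref{eq:Omega} gives $x_{l+1}-x_l\le-y_l$. Summing,
\[
x_k-x_j\le\frac6\alpha-(H-1)+o(1)=-2+o(1).
\]
Thus $x_j\ge x^*+1$ for arbitrarily large $j$, a contradiction. Hence $x_k\to-\infty$, and $\widetilde J(\theta_k)=p(x_k)\to\alpha$. \qed

\end{document}
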